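# Provable Exponential Benefit of Multitask Representation Learning with Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for multitask representation learning with a general function class grow with the eluder dimension of that class, which can be exponential for neural networks. We show that diverse tasks remove this obstacle. Consider $M$ bandits on a common convex action set containing the origin. Their rewards are linear heads on a shared hidden layer with $n$ inputs, width $k$ and a smooth activation (sigmoid, tanh, softplus, SiLU or GELU). If the matrix of heads is well conditioned, our algorithm has regret $\tilde O(M\,\mathrm{poly}(n,k)\sqrt T)$. It assumes only a norm bound on the hidden layer, and it never trains a network. Yet one of these tasks, played alone, can force linear regret on every algorithm for $2^{\Omega(k)}$ rounds. For tanh networks we also determine the transition between the two regimes: with heads of rank $r$, the sample complexity is $n^{\Theta(k-r+1)}$. The learned features also give $\sqrt T$ regret in linear MDPs with a shared neural representation.

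## 1 Introduction

Agents in reinforcement learning (RL) are often trained on several tasks at once, with one shared network and one linear head per task. The theory of this method is well developed for linear representations [9, 23]. Lu, Zhao, Du and Huang [15] extended it to an arbitrary class $\Phi$ of $k$-dimensional representations. For $M$ tasks and $T$ rounds, their GFUCB algorithm comes with the regret bound

$$\tilde O\Big(\sqrt{MdT\,(Mk+\log\mathcal N(\Phi))}\Big).$$

Here $\mathcal N(\Phi)$ is a covering number, and $d$ is the eluder dimension of the single-head class $\mathcal L\circ\Phi$.

The tasks share the covering number in this bound, but each pays for $d$ in full. Since $d$ can be exponential for neural networks [6, 13], the bound says little about the models that motivate it. Lu et al. raise this difficulty in their Appendix C. They conjecture that a network is far less flexible on regular inputs and near a trained solution, and leave the explanation open.

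We ask whether **having several heads can itself make a neural representation easy to explore**. For one smooth hidden layer it can, and the gain over learning the tasks separately is exponential.

### 1.1 Our Contribution

**Polynomial Regret for Neural Representations.** With diverse heads we obtain regret $\tilde O(M\,\mathrm{poly}(n,k)\sqrt T)$ (Theorem 2). The neurons may be repeated, nearly parallel or far more numerous than the input dimension, so the weights need not be identifiable. To our knowledge this is the first such bound for these activations with no non-degeneracy condition on the hidden layer.

**Each Independent Task Removes One Neuron.** For tanh networks with heads of rank $r$, we prove upper and lower bounds of the form $n^{\Theta(k-r+1)}$ (Theorems 4 and 5). The exponent is that of a single task of width $k-r+1$. Passing from one task to $k$ tasks therefore turns an exponential cost into a polynomial one, whereas pooling data from copies of one task saves at most a factor $M$.

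**Lifting Lemma.** Our main tool shows that an $\eta$-accurate linear description of a neuron yields an $\eta^q$-accurate one in polynomially many explicit features, for any fixed $q$. It implies a form of the conjecture in [15]: near the true *multihead* network, the eluder dimension is polynomial (Corollary 3).

## 2 Related Work

Diversity of heads is a standard assumption in supervised transfer learning [7, 20] and multitask linear bandits [23]. The supervised results control average error, while bandits need control at the unknown best action. Xu et al. [22] showed that diverse tasks make myopic exploration efficient. Their gain is over one exploration rule, and ours is over every single-task algorithm.

Single-task neural bandits have been analyzed in the kernel regime [24], for one neuron [17], and for polynomial activations [11]. Huang et al. [10] treat two-layer networks under non-degeneracy or noiseless observations. Two works explore first and then linearize, as we do. One assumes separated ReLU neurons [21], and the other a locally strongly convex loss [14]. Both use their assumption to locate the parameters, which is impossible in our setting.

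The closest works are [15] and its extended version [16], whose multihead model we adopt. Both assume a bounded eluder dimension. Two of our ingredients come from elsewhere. Inverting a full-rank output layer to isolate neurons was used to recover ReLU weights from random inputs [3, 8], and the quantity $k-r+1$ has an analogue in rank-aware sparse recovery [5]. The error reduction in our lifting lemma is the Newton–Schulz iteration for a reciprocal [19]. Our contribution is to use it to build features for neurons whose weights stay unknown.

## 3 Preliminaries

### 3.1 Notations

Vector norms are Euclidean unless marked otherwise, and $\mathrm{sv}_r(W)$ is the $r$-th largest singular value of $W$. The notation $\tilde O$ hides logarithmic factors, and the constant $C$ may change from line to line. For a set $\mathcal X$ we write $\bar{\mathcal X}=\{\lambda x:x\in\mathcal X,\ \lambda\in[0,1]\}$.

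### 3.2 Multitask Contextual Bandits

We identify a context-action pair with an input $x$ in the unit ball of $\mathbb R^n$. In round $t$, task $i$ offers a set $\mathcal A_{t,i}$ of inputs. The agent picks $x_{t,i}\in\mathcal A_{t,i}$ and observes $f^{(i)}(x_{t,i})$ plus noise. We assume that maxima over action sets are attained. The regret is

$$\mathrm{Reg}(T)=\sum_{t=1}^T\sum_{i=1}^M\Big(\max_{x\in\mathcal A_{t,i}}f^{(i)}(x)-f^{(i)}(x_{t,i})\Big).$$

### 3.3 Eluder Dimension and Spanners

The eluder dimension $\dim_E(\mathcal F,\epsilon)$ [18] is the greatest length of a sequence $x_1,x_2,\dots$ with the following property for some $\epsilon'\ge\epsilon$. For each $t$, some difference $g$ of two members of $\mathcal F$ has $\sum_{l<t}g(x_l)^2\le\epsilon'^2<g(x_t)^2$. We write $\mathcal L\circ\Phi=\{\langle w,\phi\rangle:\|w\|\le1,\ \phi\in\Phi\}$.

A *spanner* of a bounded map $\Psi:\mathcal X\to\mathbb R^D$ consists of points $x_1,\dots,x_D\in\mathcal X$ and coefficients $\alpha:\mathcal X\to[-2,2]^D$ such that $\Psi(x)=\sum_l\alpha_l(x)\Psi(x_l)$ for all $x$. One always exists: take a basis of the span with at least half the largest possible volume and apply Cramer's rule. It can be found with $\mathrm{poly}(D)$ linear maximizations over $\Psi(\mathcal X)$ [2].

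## 4 Main Results for Contextual Bandits

### 4.1 Assumptions

**Assumption 1.1 (Shared Hidden Layer).** *We have $f^{(i)}=\langle w_i,\phi^\star\rangle$ with $\|w_i\|\le1$. The $k$ neurons are $\phi^\star_j(x)=\sigma(\langle b_j,x\rangle+c_j)$ with $\|b_j\|\le B$, where $B\ge1$. One of two cases holds:*

- *(a) $\sigma=\tanh$, all $c_j=0$, and $B$ is arbitrary.*
- *(b) $\sigma$ is sigmoid, tanh, softplus, SiLU or GELU, $|c_j|\le B$, and $B$ is a fixed constant.*

Our polynomials have absolute degree and coefficients in case (a). In case (b) these depend on $\sigma$ and $B$. They also depend on the integer $q$ wherever it appears. Let $W^\star\in\mathbb R^{M\times k}$ have rows $w_i$, and put $F^\star=W^\star\phi^\star$.

**Assumption 1.2 (Sub-Gaussian Noise).** *Given the past and the current actions, the $M$ noise variables of a round are independent, centered and 1-sub-Gaussian.*

**Assumption 1.3 (Diverse Heads).** *$\mathrm{sv}_k(W^\star)\ge\gamma\sqrt M$ for a known $\gamma>0$.*

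For example, $k$ orthonormal heads give $\gamma=1/\sqrt k$.

**Assumption 1.4 (Common Warm-Up).** *A set $\mathcal X$ in the unit ball is known. During the warm-up of the algorithm, every task offers $\bar{\mathcal X}$. Afterwards the sets $\mathcal A_{t,i}\subseteq\mathcal X$ are arbitrary and may be chosen adaptively.*

This holds when all tasks have the same fixed convex action set containing the origin. Some shared access is necessary, since tasks that can only play $0$ reveal nothing about the $b_j$.

### 4.2 Algorithm Details

The algorithm uses a feature map $\Psi(x,G)$. Its second argument is a curve $G:[0,1]\to\mathbb R^m$, which will be a rough estimate of the network along the segment from $0$ to $x$.

**Lemma 1 (Lifting).** *Fix an integer $q\ge2$. There is a constant $C$ such that for every $m$ and every $\eta\le(2B)^{-C}$ there is an explicit map $\Psi(x,G)\in\mathbb R^D$, with $D\le((n+m)\log(1/\eta))^C$, that has the following property. For each neuron $g$ allowed by Assumption 1.1 and each $a\in\mathbb R^m$, there is $\theta\in\mathbb R^D$ such that, for all $\|x\|\le 1$ and all $G$,*

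$$\sup_{\lambda\in[0,1]}|\langle a,G(\lambda)\rangle-g(\lambda x)|\le\eta\quad\Longrightarrow\quad|\langle\theta,\Psi(x,G)\rangle-g(x)|\le\eta^q.$$

*The coordinates of $\Psi$ are polynomials in $x$ and finitely many values of $G$. They can be computed in $((n+m)/\eta)^C$ operations.*

The map $\Psi$ does not depend on $g$ or $a$, and $\theta$ does not depend on $x$ or $G$.

To keep $D$ independent of $M$, we compress the tasks with a random matrix $\Pi\in\mathbb R^{m\times M}$. To *measure* an input means to play it in all tasks for $S$ rounds and multiply the average reward vector by $\Pi$. The parameters are set in Appendix A.1.

> **Algorithm 1: Lifted-Feature UCB**
>
> 1. Measure $0$, and let $\hat F_0$ be the constant function equal to the result.
> 2. For $j=1,\dots,N$:
>    - For $x\in\mathcal X$, put $G_{j,x}(\lambda)=\hat F_{\min(\lfloor\lambda j\rfloor,\,j-1)}(x)$ and $\Psi_j(x)=\Psi(jx/N,\,G_{j,x})$.
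>    - Find a spanner $(x_1,\dots,x_D,\alpha)$ of $\Psi_j$.
>    - Measure each $jx_l/N$ to get $Y_l$, and put $\hat F_j(x)=\sum_l\alpha_l(x)Y_l$.
> 3. In the remaining rounds, run linear UCB in each task with the last $\alpha$ as its feature map.

Steps 1 and 2 form the warm-up. The function $\hat F_j(x)$ estimates $\Pi F^\star(jx/N)$.

**Mechanism.** Suppose we know all the reward functions roughly. Inverting the heads shows that each neuron is close to an unknown linear combination $u$ of our estimates. Take the model neuron $g=1/(1+y^2)$ with $y=\langle b,x\rangle$. Then

$$g-\big(2u-(1+y^2)u^2\big)=(1+y^2)(g-u)^2.$$

The expression in parentheses is a polynomial of degree four in $x$ and the estimates. We do not know its coefficients, but it lies in a known space of polynomial dimension, and its error has been squared. The activations in Assumption 1.1 are mixtures of such reciprocals.

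The warm-up grows the explored region outward from the origin. Each small expansion roughly doubles the error. Lifting and fresh measurements then restore it, so errors do not accumulate.

**Tractability.** The algorithm optimizes only over actions, never over networks. For finite $\mathcal X$, its number of arithmetic operations is polynomial in $|\mathcal X|$, $M$, $T$ and the other parameters, while its regret does not depend on $|\mathcal X|$.

### 4.3 Regret Bound

**Theorem 1 (Representation).** *Suppose Assumptions 1.1 to 1.4 hold. Fix $q\ge2$ and let $\epsilon,\delta\in(0,1]$. For some $Q=\mathrm{poly}(n,k,B,1/\gamma,\log\frac{2}{\epsilon\delta})$, the warm-up takes at most $Q\,\epsilon^{-3/q}$ rounds and has $D\le Q$. With probability at least $1-\delta$, its last spanner satisfies*

$$\sup_{x\in\mathcal X}\Big\|\phi^\star(x)-\sum_{l=1}^D\alpha_l(x)\,\phi^\star(x_l)\Big\|\le\epsilon.$$

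Thus every head on $\phi^\star$, including that of a future task, is almost linear in $\alpha$. The cost is below the usual $\epsilon^{-2}$ because the theorem learns only a span. It does not estimate the values $\phi^\star(x_l)$ to accuracy $\epsilon$.

**Theorem 2 (Regret).** *Under Assumptions 1.1 to 1.4, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{Reg}(T)\le M\cdot\mathrm{poly}\big(n,k,B,1/\gamma,\log(2MT/\delta)\big)\cdot\sqrt T.$$

Lifting also bounds the eluder dimension near the truth. Let $\Phi_\eta$ contain each admissible hidden layer $\phi$ for which some $W$ with $\mathrm{sv}_k(W)\ge\gamma\sqrt M$ gives $\|W\phi-F^\star\|_\infty\le\gamma\eta$ throughout $\bar{\mathcal X}$.

**Corollary 3 (Local Eluder Dimension).** *For fixed $q\ge2$ and all $\eta\le1/\mathrm{poly}(n,k,B)$, on the domain $\bar{\mathcal X}$,*

$$\dim_E(\mathcal L\circ\Phi_\eta,\ \eta^q)\le\mathrm{poly}(n,k,\log(1/\eta)).$$

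### 4.4 The Value of Each Task

We now replace full diversity by rank $r$, and write $s=k-r+1$.

**Theorem 4 (Upper Bound).** *Suppose Assumptions 1.1(a) and 1.2 hold, every task always offers $\bar{\mathcal X}$, and $\mathrm{sv}_r(W^\star)\ge\gamma\sqrt M$. With probability at least $1-\delta$, an algorithm can estimate every $f^{(i)}$ to within $\epsilon$, uniformly on $\bar{\mathcal X}$, in*

$$(4nB)^{4s}\cdot\mathrm{poly}\big(M,k,1/\gamma,\log\tfrac{2nB}{\epsilon\delta}\big)\cdot\epsilon^{-2}\quad\text{rounds}.$$

**Theorem 5 (Lower Bound).** *Let the action set be the unit ball, let the noise be standard Gaussian, and let $B=2s$. Suppose*

$$T\le\frac1{300}\Big(\frac{n}{2s^3}\Big)^{2s-1}.$$

*For every algorithm there is an instance of Assumption 1.1(a), with $M=r$ orthonormal heads, on which the following holds with probability at least $1/2$. All $T$ actions played in task 1 are suboptimal by at least $1/(12s^{3/2})$.*

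When $s\le n^{1/4}$ and $k\le\mathrm{poly}(n)$, both bounds are $n^{\Theta(s)}$ at these parameters.

For the extreme case, take $r=1$ and $n=4k^3$. The task of Theorem 5 then has expected regret at least $T/(24k^{3/2})$ for any horizon $T\le4^k/600$. Now complete its head to an orthonormal basis and keep the hidden layer. By Theorem 2, the resulting $k$ tasks have total regret $\tilde O(\mathrm{poly}(k)\sqrt T)$.

The eluder dimension of this class is $2^{\Omega(k)}$, so the bound of [15] is exponential on the same instances. Appendix B.2 proves this. It also shows that no polynomial single-task bound exists in case (b).

## 5 Main Results for MDP

### 5.1 Assumptions

Consider $M$ episodic MDPs of horizon $H$ whose state-action pairs are points of $\mathcal X$. Regret is the gap between the optimal value and the value of the played policy, summed over tasks and $T$ episodes.

**Assumption 2.1 (Linear MDPs on a Shared Layer).** *For some $\phi^\star$ as in Assumption 1.1(b), the rewards are $r_h^{(i)}=\langle w_{h,i},\phi^\star\rangle\in[0,1]$ with $\|w_{h,i}\|\le1$. The transitions are $P_h^{(i)}(\cdot\mid x)=\sum_j\phi_j^\star(x)\nu^{(i)}_{h,j}$, for signed measures of total variation at most $k$.*

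**Assumption 2.2 (Reward Queries).** *At some known level $h$, the reward heads satisfy Assumption 1.3. Before the episodes begin, the agent may query $\langle w_{h,i},\phi^\star(x)\rangle$ at points $x\in\bar{\mathcal X}$, with noise as in Assumption 1.2.*

We need no simulator or diversity condition for the transitions.

### 5.2 Algorithm Details

Run the warm-up of Algorithm 1 on the reward queries. Then run LSVI-UCB [12] in each task with the features $\alpha$.

### 5.3 Regret Bound

**Theorem 6.** *Suppose Assumptions 2.1 and 2.2 hold, and fix $q\ge2$. For some $Q=\mathrm{poly}(n,k,1/\gamma,\log(2MHT/\delta))$, this procedure makes at most $Q\,T^{3/(2q)}$ reward queries per task. With probability at least $1-\delta$, it has $\mathrm{Reg}(T)\le QMH^2\sqrt T$.*

## 6 Conclusion

Diverse heads change the cost of exploring a smooth hidden layer from exponential to polynomial. For tanh networks, the exponent is proportional to one plus the rank deficiency of the heads.

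Our polynomials have large degree, and we have not optimized them. The result cannot hold for biased ReLU units, because one such unit is already exponentially hard [6]. Deeper networks, contexts without a warm-up, and $\sqrt T$ regret for rank-deficient heads remain open.

## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.

[2] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.

[3] A. Bakshi, R. Jayaram, D. Woodruff. Learning two layer rectified neural networks in polynomial time. COLT 2019.

[4] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.

[5] M. Davies, Y. Eldar. Rank awareness in joint sparse recovery. IEEE Trans. Inf. Theory, 2012.

[6] K. Dong, J. Yang, T. Ma. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. NeurIPS 2021.

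[7] S. Du, W. Hu, S. Kakade, J. Lee, Q. Lei. Few-shot learning via learning the representation, provably. ICLR 2021.

[8] R. Ge, R. Kuditipudi, Z. Li, X. Wang. Learning two-layer neural networks with symmetric inputs. ICLR 2019.

[9] J. Hu, X. Chen, C. Jin, L. Li, L. Wang. Near-optimal representation learning for linear bandits and linear RL. ICML 2021.

[10] B. Huang et al. Going beyond linear RL: Sample efficient neural function approximation. NeurIPS 2021.

[11] B. Huang et al. Optimal gradient-based algorithms for non-concave bandit optimization. NeurIPS 2021.

[12] C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT 2020.

[13] G. Li, P. Kamath, D. Foster, N. Srebro. Understanding the eluder dimension. NeurIPS 2022.

[14] C. Liu, Y.-X. Wang. Global optimization with parametric function approximation. ICML 2023.

[15] R. Lu, A. Zhao, S. Du, G. Huang. Provable general function class representation learning in multitask bandits and MDPs. NeurIPS 2022.

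[16] R. Lu, Y. Yue, A. Zhao, S. Du, G. Huang. Towards understanding the benefit of multitask representation learning in decision process. arXiv:2503.00345.

[17] N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran. Statistical complexity and optimal algorithms for nonlinear ridge bandits. Annals of Statistics, 2024.

[18] D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS 2013.

[19] G. Schulz. Iterative Berechnung der reziproken Matrix. ZAMM, 1933.

[20] N. Tripuraneni, M. Jordan, C. Jin. On the theory of transfer learning: The importance of task diversity. NeurIPS 2020.

[21] K. Xu, H. Bastani, S. Goel, O. Bastani. Stochastic bandits with ReLU neural networks. ICML 2024.

[22] Z. Xu, Z. Xu, R. Jiang, P. Stone, A. Tewari. Sample efficient myopic exploration through multitask reinforcement learning with diverse tasks. ICLR 2024.

[23] J. Yang, Q. Lei, J. Lee, S. Du. Nearly minimax algorithms for linear bandits with shared representation. arXiv:2203.15664.

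[24] D. Zhou, L. Li, Q. Gu. Neural contextual bandits with UCB-based exploration. ICML 2020.

## Appendix A. Bandit Regret Bound Analysis

### A.1 Algorithm Procedure

Let $L\ge1$ bound $|\sigma|$ and $|\sigma'|$ on $[-2B,2B]$, so that $L=1$ works for tanh. Put $m=\lceil16k+32\log(8/\delta)\rceil$ and $\Pi=\Gamma/(2\sqrt{mM})$, where $\Gamma\in\mathbb R^{m\times M}$ has independent standard Gaussian entries.

Choose $\eta$ small enough for Lemma 1 and for

$$3D\sqrt k\,\eta^q\le\min(\epsilon,\ \gamma\eta/16).\tag{1}$$

Since $q\ge2$ and $D$ grows only polylogarithmically in $1/\eta$, we can take $\eta=\epsilon^{1/q}/\mathrm{poly}(n,k,B,1/\gamma,\log\frac2{\epsilon\delta})$. Then set

$$N=\Big\lceil\frac{8LB\sqrt k}{\gamma\eta}\Big\rceil,\qquad\xi=\frac{\gamma\eta}{32D},\qquad S=\Big\lceil\frac{2m}{\xi^2}\log\frac{4m(ND+1)}{\delta}\Big\rceil.$$

### A.2 Main Proof Sketch

The proof of Lemma 1 has three steps. We read a rough reciprocal from the neuron's values along a segment, sharpen it, and rebuild the neuron as a mixture of reciprocals. The sharpening uses the identity

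$$\rho\sum_{i=0}^{\ell-1}\Delta^i=\frac{1-\Delta^\ell}{v},\qquad\text{where }\Delta=1-v\rho.\tag{2}$$

Its left side is a polynomial in $v$ and $\rho$, and it is very close to $1/v$ whenever $\rho$ is fairly close. Theorem 1 then follows by induction over the stages, and Theorem 2 by the usual analysis of linear UCB.

### A.3 Detailed Proof

In sums involving tanh, $\sum'$ runs over odd positive integers, and $\mu$ is the Möbius function. Put $\psi(y)=y/(1+y^2)$. Then

$$\tanh\frac{\pi y}2=\frac4\pi{\sum_l}'\,\frac1l\,\psi\Big(\frac yl\Big),\qquad\psi(y)=\frac\pi4{\sum_l}'\,\frac{\mu(l)}l\tanh\frac{\pi y}{2l}.\tag{3}$$

The first identity is the classical partial fraction expansion of tanh. For the second, substitute the first into its right side and use $\sum_{l\mid j}\mu(l)=\mathbb 1\{j=1\}$. The double series converges absolutely because $|\psi(y)|\le|y|$.

*Proof of Lemma 1, case (a).* Write $g(x)=\tanh(\pi y/2)$ with $y=2\langle b,x\rangle/\pi$, so that $|y|\le B$. Let $J=\lceil B/\eta^{q+1}\rceil$ and define

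$$Z(\lambda)=\frac\pi4{\sum_{l\le J}}'\,\frac{\mu(l)}l\,G(\lambda/l)\in\mathbb R^m.$$

For each monomial $\chi$ of degree at most $4(q+1)$ in $n+m$ variables, $\Psi$ has the coordinate

$$\Psi_\chi(x,G)={\sum_{l\le J}}'\,\frac1l\,\chi\big(x/l,\ Z(1/l)\big).$$

Assume the hypothesis of the lemma. By (3) and $|g(\lambda x/l)|\le B/l$, every $\lambda\in[0,1]$ satisfies

$$|\langle a,Z(\lambda)\rangle-\psi(\lambda y)|\le\eta(1+\log J)+B/J\le\eta_1:=\eta(2+\log J).$$

Apply (2) with $v=1+y^2$, $\rho=1-yu$ and $\ell=q+1$, regarding $y$ and $u$ as variables. Then $\Delta=y(1+y^2)(u-\psi(y))$. Hence

$$R(y,u):=y\rho\sum_{i=0}^{q}\Delta^i=\psi(y)\,(1-\Delta^{q+1})$$

is a polynomial in $(y,u)$ of degree at most $4(q+1)$.

Let $\theta$ be the coefficient vector of $(x,z)\mapsto\frac4\pi R(2\langle b,x\rangle/\pi,\langle a,z\rangle)$. It depends only on $a$ and $b$, and

$$\langle\theta,\Psi(x,G)\rangle=\frac4\pi{\sum_{l\le J}}'\,\frac1l\,R\big(y/l,\ \langle a,Z(1/l)\rangle\big).$$

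Compare this with the first series in (3), using $|\psi|\le1/2$. The difference is at most

$$(1+\log J)(2B^3\eta_1)^{q+1}+2\eta^{q+1}.$$

This is at most $\eta^q$ when $\eta\le(2B)^{-C}$ and $C$ is large enough. ∎

Case (b) needs a lower bound on the Taylor coefficients $\sigma_p(c)=\sigma^{(p)}(c)/p!$.

**Lemma 2.** *There is an integer $K\ge2$, depending on $\sigma$ and $B$, such that the following holds for all $|c|\le B$ and $p\ge K$. The quantity $\max(|\sigma_{p-1}(c)|,|\sigma_p(c)|)$ is at least $K^{-p}$ for sigmoid, tanh, softplus and SiLU. It is at least $(Kp)^{-p}$ for GELU.*

*Proof.* Sigmoid, tanh and SiLU are meromorphic, with simple poles at the odd multiples of $\mathrm i\nu$, where $\nu\in\{\pi,\pi/2\}$. Remove the principal parts at $\pm\mathrm i\nu$. The remainder is holomorphic and bounded on the disc with center $c$ and radius $\sqrt{c^2+4\nu^2}$, uniformly in $|c|\le B$. If $A\ne0$ is the residue at $\mathrm i\nu$, Cauchy's estimate gives

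$$\sigma_p(c)=-2\,\mathrm{Re}\big(A(\mathrm i\nu-c)^{-p-1}\big)+O\big((c^2+4\nu^2)^{-p/2}\big).$$

The argument of $\mathrm i\nu-c$ stays away from $0$ and $\pi$. So for one of any two consecutive indices, the main term is at least a constant times $(c^2+\nu^2)^{-p/2}$. It dominates for large $p$. Softplus follows because its derivative is the sigmoid.

For GELU, $\sigma''=\varphi-\varphi''$, where $\varphi$ is the standard normal density. The numbers $d_p=\varphi^{(p)}(c)$ satisfy $d_{p+1}=-cd_p-pd_{p-1}$. Running this recurrence backward gives $\max(|d_p|,|d_{p+1}|)\ge\varphi(B)(1+B)^{-p}$. It also gives

$$\begin{pmatrix}\sigma^{(p+2)}(c)\\ \sigma^{(p+3)}(c)\end{pmatrix}=\begin{pmatrix}p+2&c\\-c(p+1)&p+3-c^2\end{pmatrix}\begin{pmatrix}d_p\\ d_{p+1}\end{pmatrix}.$$

The matrix has entries $O(p)$ and determinant $(p+2)(p+3)-c^2$, so its inverse is bounded for large $p$. Dividing by the factorials proves the claim. ∎

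*Proof of Lemma 1, case (b).* Write $g(x)=\sigma(y+c)$ with $y=\langle b,x\rangle$. We choose an integer $P=O(\log(1/\eta))$ and a small $\tau>0$ below. Constants do not depend on either until they are chosen.

Interpolate $G$ at the points $\tau l/(2P)$, $0\le l\le2P$, by a polynomial of degree $2P$. Let $Z_p\in\mathbb R^m$ be its coefficient of $\lambda^p$. The map $\Psi$ lists all monomials in $(x,Z_0,\dots,Z_P)$ up to a constant degree fixed in Step 3. We first treat the activations other than GELU.

*Step 1: approximate powers of $y$.* For $j+1$ equally spaced nodes in $[0,1]$, the absolute values of all coefficients of all Lagrange basis polynomials sum to at most

$$\sum_{l=0}^j\frac{2^jj^j}{l!\,(j-l)!}\le(4e)^j.\tag{4}$$

By analyticity, $|\sigma_p(c)y^p|\le C_0^{p+1}$ for a constant $C_0\ge1$. If $\tau\le1/(2C_0)$, the degree-$2P$ Taylor polynomial of $\lambda\mapsto\sigma(\lambda y+c)$ has error at most $C_0(C_0\tau)^{2P}$ on $[0,\tau]$. Interpolation reproduces that polynomial, so for $p\le P$,

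$$|\langle a,Z_p\rangle-\sigma_p(c)y^p|\le(4e)^{2P}\tau^{-P}\big(\eta+C_0(C_0\tau)^{2P}\big).$$

For $p<K$, put $u_p=y^p$. For $K\le p\le P$, take the index $p'\in\{p-1,p\}$ supplied by Lemma 2 and put $u_p=y^{p-p'}\langle a,Z_{p'}\rangle/\sigma_{p'}(c)$. Each $u_p$ is a polynomial of degree at most $K$ in $(x,Z)$, with coefficients depending only on $(a,b,c)$. Moreover,

$$|u_p-y^p|\le(C/\tau)^P\eta+(C\tau)^P.\tag{5}$$

*Step 2: approximate reciprocals.* Fix an ellipse $\mathcal E$ with foci $\pm B$, thin enough that $\sigma(\cdot+c)$ is holomorphic and uniformly bounded on and inside it for $|c|\le B$. With $T_P$ the Chebyshev polynomial, define for $z\in\mathcal E$

$$r_z(y)=\frac{1-T_P(y/B)/T_P(z/B)}{z-y}.$$

This is a polynomial in $y$ of degree less than $P$. On $[-B,B]$ it satisfies $|1-(z-y)r_z(y)|\le C\vartheta^P$ for a constant $\vartheta<1$. It is therefore bounded there, and by (4) its absolute coefficients sum to at most $C^P$.

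Obtain $\rho_z$ from $r_z$ by replacing each $y^p$ with $u_p$, and put $\Delta_z=1-(z-y)\rho_z$. By (5),

$$|\Delta_z|\le C\vartheta^P+(C/\tau)^P\eta+(C\tau)^P.$$

Fix a constant $\tau\le1/(2C_0)$ with $C\tau\le\vartheta$. Let $P$ be the largest integer with $(C/\tau)^P\le\eta^{-1/2}$. Then $|\Delta_z|\le\eta^{\kappa}$ for a constant $\kappa>0$ and all small $\eta$.

*Step 3: rebuild the neuron.* Let $\ell=\lceil(q+1)/\kappa\rceil$. By (2) and Cauchy's integral formula,

$$\frac1{2\pi\mathrm i}\oint_{\mathcal E}\sigma(z+c)\,\rho_z\sum_{j<\ell}\Delta_z^j\,dz=\sigma(y+c)+O(\eta^{q+1}).$$

The real part of the left side is a polynomial of degree at most $(K+1)\ell$ in $(x,Z)$. Its coefficients depend only on $(a,b,c)$, and we take them as $\theta$. For small $\eta$ the error is at most $\eta^q$.

*GELU.* Lemma 2 now costs an extra factor $P^P$ in (5). Take $\tau=P^{-2}$, replace $\mathcal E$ by the circle $|z|=\sqrt P$, and use $r_z(y)=\sum_{p<P}y^p/z^{p+1}$. Then

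$$|\Delta_z|\le(B/\sqrt P)^P+(CP^3)^P\eta+(C/P)^P.$$

Let $P$ be the largest integer with $P^{4P}\le1/\eta$. For small $\eta$ we get $|\Delta_z|\le P^{-P/3}\le\eta^{1/13}$. GELU is entire with $|\sigma(z)|\le Ce^{|z|^2}$, so $|\sigma(z+c)|\le e^{O(P)}=\eta^{-o(1)}$ on the circle. Step 3 now has error $\eta^{q+1-o(1)}\le\eta^q$. ∎

*Proof of Theorem 1.* Let $U\in\mathbb R^{M\times k}$ hold the left singular vectors of $W^\star$. Then $\Gamma U$ is a standard Gaussian $m\times k$ matrix. Its singular values lie within $\sqrt k+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ [4], and we take $t=\sqrt m/4$. Also, $\|\Gamma\|_F\le2\sqrt{mM}$ with probability at least $1-e^{-mM/2}$.

So with probability at least $1-\delta/2$, we have $\|\Pi\|_F\le1$ and all singular values of $A=\Pi W^\star$ lie in $[\gamma/4,1]$. Each coordinate of the compressed noise is then 1-sub-Gaussian. By the choice of $S$, all $ND+1$ measurements have error at most $\xi$, except with probability $\delta/2$. Assume both events.

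We prove by induction on $j$ that

$$\|\hat F_j(x)-A\phi^\star(jx/N)\|\le\gamma\eta/8\qquad\text{for all }x\in\mathcal X.\tag{6}$$

This is immediate for $j=0$, so let $j\ge1$. The map $\lambda\mapsto A\phi^\star(\lambda x)$ is $LB\sqrt k$-Lipschitz. The index used in $G_{j,x}(\lambda)$ is below $j$ and within $1$ of $\lambda j$. Hence

$$\|G_{j,x}(\lambda)-A\phi^\star(\lambda jx/N)\|\le\gamma\eta/8+LB\sqrt k/N\le\gamma\eta/4.$$

The rows of the pseudoinverse $A^+$ have norm at most $4/\gamma$. So each true neuron, with its row of $A^+$ as $a$, satisfies the hypothesis of Lemma 1 at $jx/N$. Its value there is therefore within $\eta^q$ of one fixed linear function of $\Psi_j(x)$, for all $x\in\mathcal X$.

Linear functions of $\Psi_j$ obey the spanner identity exactly, and $1+\sum_l|\alpha_l(x)|\le3D$. It follows that

$$\Big\|\phi^\star(jx/N)-\sum_l\alpha_l(x)\phi^\star(jx_l/N)\Big\|\le3D\sqrt k\,\eta^q.\tag{7}$$

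Multiply by $A$ and add the measurement errors. By (1), the left side of (6) is at most $\gamma\eta/16+2D\xi=\gamma\eta/8$. This completes the induction.

At $j=N$, (7) and (1) give the required accuracy. The warm-up takes $(ND+1)S$ rounds, which is $\eta^{-3}$ times a polynomial in the stated parameters. ∎

*Proof of Theorem 2.* Apply Theorem 1 with $q=3$, $\epsilon=T^{-1/2}$ and failure probability $\delta/2$. The warm-up takes at most $Q\sqrt T$ rounds, each costing at most $2L\sqrt k$ per task. This also covers the case in which it does not finish.

Fix a task and put $\theta=(f^{(i)}(x_l))_{l\le D}$, where the $x_l$ form the last spanner. Then $\|\theta\|\le L\sqrt{kD}$, and $|f^{(i)}-\langle\theta,\alpha\rangle|\le\epsilon$ on $\mathcal X$.

Let $z_t$ be the feature vector played in round $t$ after the warm-up. Put $\Sigma_t=I+\sum_{l<t}z_lz_l^\top$, and let $\hat\theta_t$ be the ridge estimate. Since $\|z_t\|^2\le4D$, we have $\log\det\Sigma_t\le D\log(1+4T)$.

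The error $\|\hat\theta_t-\theta\|_{\Sigma_t}$ has three parts.

- By the self-normalized bound [1, Theorem 1], noise contributes at most $\sqrt{\log\det\Sigma_t+2\log(2M/\delta)}$ for all $t$, with probability at least $1-\delta/(2M)$.
- Regularization contributes at most $\|\theta\|$.
- Misspecification contributes at most the Euclidean norm of the approximation errors, which is at most $\epsilon\sqrt T=1$.

So the error is at most

$$\beta=\sqrt{D\log(1+4T)+2\log(2M/\delta)}+L\sqrt{kD}+1.$$

Linear UCB maximizes $\langle\hat\theta_t,\alpha(x)\rangle+\beta\|\alpha(x)\|_{\Sigma_t^{-1}}$. By optimism and $L\sqrt k\le\beta$, its regret in round $t$ is at most $2\epsilon+2\beta\min(1,\|z_t\|_{\Sigma_t^{-1}})$.

The squares of these minima sum to at most $2D\log(1+4T)$. By Cauchy–Schwarz, the regret after the warm-up is at most $2\sqrt T+2\beta\sqrt{2TD\log(1+4T)}$. Summing over tasks finishes the proof. ∎

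The next lemma is a form of the eluder bound for linear classes in [18].

**Lemma 3.** *Let $v_1,\dots,v_N$ lie in a $D$-dimensional space of functions, and let $\omega>0$. Suppose that for all $t,l\le N$,*

$$|v_t(x_l)|\le R,\qquad|v_t(x_t)|\ge\omega,\qquad\sum_{l<t}v_t(x_l)^2\le9\omega^2.$$

*Then $N\le CD\log(2DR/\omega)$.*

*Proof.* We may assume that the $v_t$ span the space. Choose among them a basis of maximal volume. In this basis, $v_t(x_l)=\langle\theta_t,z_l\rangle$ with $\theta_t\in[-1,1]^D$ and $z_l\in[-R,R]^D$.

Put $\Sigma_t=(\omega^2/D)I+\sum_{l<t}z_lz_l^\top$. Then $\|\theta_t\|_{\Sigma_t}^2\le10\omega^2$, so $\|z_t\|^2_{\Sigma_t^{-1}}\ge1/10$. The determinant therefore grows by a factor of at least $1.1$ at each step. Bounding it by the trace gives $1.1^N\le(1+NDR^2/\omega^2)^D$, which implies the claim. ∎

*Proof of Corollary 3.* Let $\phi\in\Phi_\eta$ with matrix $W$. Then $\|\phi-W^+W^\star\phi^\star\|\le\eta$ on $\bar{\mathcal X}$. Apply Lemma 1 with order $q+1$ and $G(\lambda)=\phi^\star(\lambda x)$. Every difference of two members of $\mathcal L\circ\Phi_\eta$ is then uniformly within $\zeta=2\sqrt k\,\eta^{q+1}$ of one fixed space of dimension at most $D$.

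Let $N$ be the first integer above the bound of Lemma 3 for $\omega=\eta^q/2$ and $R=2L\sqrt k+1$. For $\eta\le1/\mathrm{poly}(n,k,B)$ we have $\zeta\sqrt N\le\eta^q/2$. An eluder sequence of length $N$ at a scale $\epsilon'\ge\eta^q$ would then give functions satisfying Lemma 3 with $\omega=\epsilon'/2$. This contradicts the choice of $N$. ∎

## Appendix B. Sample Complexity Analysis

### B.1 Proof of Theorem 4

For a tanh network $F$, let $\tilde F$ be the network with the same heads and neurons $\psi_j(x)=\psi(2\langle b_j,x\rangle/\pi)$. By (3),

$$F(x)=\frac4\pi{\sum_l}'\,\frac1l\,\tilde F(x/l),\qquad\tilde F(x)=\frac\pi4{\sum_l}'\,\frac{\mu(l)}l\,F(x/l).\tag{8}$$

**Estimating one value.** We can estimate $\tilde F^\star(x)$ to Euclidean accuracy $\xi$ in $\tilde O(kM/\xi^2)$ rounds. Put $J=\lceil2B\sqrt{kM}/\xi\rceil$ and $H_J=\sum'_{l\le J}1/l$. Draw an odd $l\le J$ with probability $1/(lH_J)$, play $x/l$ in all tasks, and multiply the rewards by $\frac\pi4H_J\mu(l)$. The bias has norm at most $\xi/2$. Each coordinate is $O(\sqrt kH_J)$-sub-Gaussian, so averaging gives the claim.

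**The algorithm.** Keep all networks that satisfy the assumptions of the theorem and whose $\tilde F$ is within $\xi$ of every estimate so far. While two of them have $\|\tilde F(x)-\tilde F'(x)\|>2\eta$ at some $x\in\bar{\mathcal X}$, estimate $\tilde F^\star(x)$. Otherwise return any remaining network.

Assume all estimates are accurate, so that $F^\star$ is never removed. By (8), each coordinate of the returned network has error at most

$$\frac4\pi{\sum_l}'\,\frac1l\min\big(2\eta,\ 2B\sqrt k/l\big)=O\big(\eta\log(2kB/\eta)\big).$$

We take $\eta=\epsilon/(C\log(2kB/\epsilon))$. It remains to bound the number of iterations.

**Eliminating neurons.** At iteration $t$, some remaining network $F$ has an error $E=\tilde F-\tilde F^\star$ with $\|E(x_t)\|>\eta$ and $\|E(x_l)\|\le2\xi$ for all $l<t$. Let $W$ be its head matrix, and let $V\in\mathbb R^{k\times r}$ hold its top right singular vectors.

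Choose a set $\mathcal I$ of $r$ rows of $V$ that maximizes $|\det V_{\mathcal I}|$. The entries of $VV_{\mathcal I}^{-1}$ lie in $[-1,1]$, so $\|V_{\mathcal I}^{-1}\|\le k$. The corresponding columns of $W$ therefore satisfy $\mathrm{sv}_r(W_{\mathcal I})\ge\gamma\sqrt M/k$. Define

$$e=\big(\sqrt M\,W_{\mathcal I}^+E,\ \ E-W_{\mathcal I}W_{\mathcal I}^+E\big)\in\mathbb R^{r+M}.$$

Since $\|W_{\mathcal I}\|\le\sqrt M$ and $r\le M$, at every input

$$\frac{\|E\|}{2\sqrt M}\le\|e\|_\infty\le\frac k\gamma\|E\|.\tag{9}$$

Each coordinate of $e$ is a linear combination of the true neurons $\psi^\star_j$, the $k-r$ neurons of $\tilde F$ outside $\mathcal I$, and at most one neuron in $\mathcal I$. So it involves at most $s$ neurons of $\tilde F$.

Take the coordinate that is largest in absolute value at $x_t$, and multiply it by the denominators of those neurons. Call the result $v_t$. It lies in the fixed space spanned by products of $1,\psi_1^\star,\dots,\psi_k^\star$ with monomials of degree at most $2s$. This space has dimension at most $D=(k+1)(n+1)^{2s}$.

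The multiplier lies in $[1,(1+B^2)^s]$. Put $\kappa=(1+B^2)^sk/\gamma$ and $\omega=\eta/(2\sqrt M)$. By (9),

$$|v_t(x_t)|\ge\omega,\qquad|v_t(x_l)|\le2\kappa\xi\ \ (l<t),\qquad|v_t|\le R:=\kappa\sqrt{kM}.$$

Let $N$ be the first integer above the bound of Lemma 3, and set $\xi=\omega/(\kappa\sqrt N)$. By that lemma, the algorithm stops after fewer than $N$ iterations. Give each estimate failure probability $\delta/N$. The total number of rounds is $\tilde O(N^2\kappa^2kM^2/\eta^2)$, which has the stated form. ∎

### B.2 Proof of Theorem 5

**A narrow peak from $s$ neurons.** Partial fractions in the variable $z^{-2}$ give

$$\tilde h(z):=\frac1z\prod_{j=1}^s\frac{j^2z^2}{1+j^2z^2}=\sum_{j=1}^sa_j\,\psi(jz),\qquad a_j=(-1)^{j-1}\frac{2j\,(s!)^2}{(s-j)!\,(s+j)!}.$$

Since $a_1\ge1$ and $|a_j|\le2j$, we have $1\le\|a\|\le2s^{3/2}$. By (3),

$$h(z):=\sum_{j=1}^sa_j\tanh\frac{\pi jz}2=\frac4\pi{\sum_l}'\,\frac1l\,\tilde h(z/l).$$

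All terms of the last series have the sign of $z$. Euler's product for $\sinh$ therefore gives $h(1)\ge\frac4\pi\tilde h(1)\ge4/\sinh\pi>1/3$.

Put $p=2s-1$. Then $|\tilde h(z)|\le(s!)^2|z|^p\le(s|z|)^p$, and so $|h(z)|\le\frac\pi2(s|z|)^p$. For a uniformly random unit vector $b$ and any $\|x\|\le1$, we have $\mathbb E\langle b,x\rangle^{2p}\le(2p-1)!!/n^p\le(p/n)^p$. Hence

$$\mathbb E\,h(\langle b,x\rangle)^2\le3\varrho,\qquad\text{where }\varrho=(2s^3/n)^p.\tag{10}$$

**The instance.** For $j\le s$, give neuron $j$ the weight $\pi jb/2$, and give task 1 the head $a/\|a\|$ on these neurons. The other $r-1$ neurons have fixed weights that do not depend on $b$, and each serves as the reward function of one other task. The heads are orthonormal.

Let $\mathbb P_b$ be the law of the interaction. Let $\mathbb P_0$ be the law when the mean reward of task 1 is replaced by zero. By the chain rule and (10),

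$$\mathbb E_b\,\mathrm{KL}(\mathbb P_0\|\mathbb P_b)\le3T\varrho/2.$$

Let $\mathcal G_b$ be the event that task 1 ever plays an $x$ with $h(\langle b,x\rangle)\ge1/6$. Markov's inequality and (10) give $\mathbb E_b\,\mathbb P_0(\mathcal G_b)\le108\,T\varrho$. By Pinsker's inequality and $T\varrho\le1/300$,

$$\mathbb E_b\,\mathbb P_b(\mathcal G_b)\le108\,T\varrho+\sqrt{3T\varrho/4}<1/2.$$

So some $b$ has $\mathbb P_b(\mathcal G_b)<1/2$. Outside $\mathcal G_b$, every action played in task 1 is worse than $x=b$ by at least $(1/3-1/6)/\|a\|\ge1/(12s^{3/2})$. ∎

**Eluder dimension.** Draw $N=\lfloor1/(300\varrho)\rfloor$ independent unit vectors $b_t$. Discard each $t$ with $\sum_{l\ne t}h(\langle b_t,b_l\rangle)^2>1/16$. By (10), at least $N/2$ remain in expectation. They form an eluder sequence at scale $1/(4\|a\|)$, witnessed by the functions $h(\langle b_t,\cdot\rangle)/\|a\|$ and zero. For $s=k$ and $n=4k^3$, its length is $2^{\Omega(k)}$.

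Shrinking the head moves this family into any neighborhood of zero. So closeness without diversity would not give Corollary 3.

**Bounded weights.** In case (b), $\sigma^{(p)}(0)\ne0$ for infinitely many $p$. Fix such a $p$ and take

$$h(z)=\pm2^{-p}\sum_{j=0}^p(-1)^j\binom pj\sigma(jz/p).$$

This finite difference is not identically zero, and $|h(z)|\le C_p|z|^p$ on $[-1,1]$. Choose the sign so that its maximum is positive. The argument above then shows that a single task of width $p+1$ has regret $\Omega_p(T)$ up to a horizon $\Omega_p(n^p)$. Since $p$ is arbitrarily large, no single-task bound $\tilde O(\mathrm{poly}(n,k)\sqrt T)$ exists.

## Appendix C. Linear MDP Regret Analysis

*Proof of Theorem 6.* We use Theorem 3.2 of [12]. Suppose the rewards and transitions are within $\zeta\le1$ of linear functions of a $d$-dimensional feature map, with transitions compared in total variation. Suppose the features have norm at most $1$, and the reward parameters and the vector of total masses have norm at most $\sqrt d$. Then with high probability, LSVI-UCB has regret $\tilde O(\sqrt{d^3H^4T}+\zeta dH^2T)$ over $T$ episodes.

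Apply Theorem 1 with $\epsilon=k^{-3/2}T^{-1/2}$. This gives the stated number of queries. By Assumption 2.1, for all $i$, $h$ and $x$,

$$\Big|r_h^{(i)}(x)-\sum_l\alpha_l(x)\,r_h^{(i)}(x_l)\Big|\le T^{-1/2},\qquad\Big\|P_h^{(i)}(\cdot\mid x)-\sum_l\alpha_l(x)\,P_h^{(i)}(\cdot\mid x_l)\Big\|_{\mathrm{TV}}\le T^{-1/2}.$$

Use the features $\alpha/(2\sqrt D)$, which have norm at most $1$. The corresponding parameters have norm at most $2D$. Padding with zeros to dimension $d=4D^2$ meets the normalization, with $\zeta=T^{-1/2}$. Apply the cited theorem to each task with failure probability $\delta/(2M)$, and sum over tasks. ∎
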